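# THE OPTIMAL POLYNOMIAL-TIME ACCURACY FOR INCONSISTENT MULTIPLE-SETS SPLIT MONOTONE VARIATIONAL INCLUSIONS WITH BLOCKS OF FIXED SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a multiple-sets split monotone variational inclusion problem has no solution, one looks for a point with a small root mean square residual. We determine how small a residual can be guaranteed in polynomial time when each inclusion acts on a fixed number of coordinates and is drawn from a prescribed family. The family is arbitrary, provided that its residuals can be evaluated in polynomial time and one of them is unbounded. Suppose that some point has residual at most $\delta$ and an image of size at most $R$, where $(\delta,R)$ is fixed in the interior of the possible range. We give a variational formula for a number $\Gamma(\delta,R)$ such that, for every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm reaches residual $\Gamma+\varepsilon$, while none reaches $\Gamma-\varepsilon$ unless P = NP. If the family includes an upper and a lower bound constraint, the optimal approximation factor has a closed form in terms of convex envelopes.

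**MSC:** 47H05; 47J25; 68Q17; 68W25; 90C22.

**Keywords:** Multiple-sets split monotone variational inclusion, inconsistent problem, proximity function, semidefinite relaxation, hardness of approximation.

## 1 Introduction

Given closed convex sets $C_i$, $Q_j$ and a linear operator $F$, the Multiple-Sets Split Feasibility Problem (MSSFP) asks for

$$x\in\bigcap_i C_i\quad\text{with}\quad Fx\in\bigcap_j Q_j. \tag{1}$$

Censor et al. [7, 8] proposed it as a model for radiation therapy planning. The prescriptions in such a model often conflict, so they minimized a *proximity function*, a weighted sum of squared distances to the sets. This function is convex, and it can be minimized whether or not (1) has a solution.

Moudafi [19] replaced the sets of the split feasibility problem by monotone inclusions. Abass [1] then introduced the Multiple-Sets Split Monotone Variational Inclusion Problem (MSSMVIP),

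$$0\in A_ix+f_ix\ \text{ for all } i,\qquad 0\in B_j(Fx)+g_j(Fx)\ \text{ for all } j, \tag{2}$$

where $A_i,B_j$ are maximal monotone and $f_i,g_j$ are inverse strongly monotone. He studied the strong convergence of a self-adaptive Halpern method under the assumption that (2) has a solution.

Since (2) is overdetermined, this assumption fails easily. It fails in the first numerical example of [1], where the $i$-th inclusion has the unique solution $-2(i+1)/i$. It is therefore natural to ask how much of the least squares theory of (1) survives for (2).

Problems without solutions have been treated through normal solutions [3], infimal displacement vectors [21] and, for convex sets, splitting methods [6]. The closest model to ours is that of Combettes and Woodstock [9], who replace an inconsistent system of firmly nonexpansive equations by a variational inequality. The proximity function of (2) is in general not convex, and these works do not determine how well it can be minimized.

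We answer this question when each inclusion acts on a block of $q$ coordinates, with $q$ fixed. The number of inclusions, the dimensions and $F$ are unrestricted. Voxelwise dose conditions and componentwise nonlinear measurements have $q=1$.

Let $B$ be maximal monotone on $\mathbb R^q$, let $g$ be $\sigma$-inverse strongly monotone, and let $0<\lambda\le2\sigma$. The *residual function* of the inclusion $0\in Bz+gz$ is

$$h(z)=\big|z-J_\lambda^B(z-\lambda gz)\big|,\qquad J^B_\lambda=(I+\lambda B)^{-1}. \tag{3}$$

It vanishes exactly at the solutions of the inclusion. Number the inclusions of both spaces from $1$ to $M$. Let $h_j$ be the residual function of the $j$-th one, and let $F_jx$ be the block of $x$, or of $Fx$, on which it acts. Put

$$\rho(x)=\Big(\frac1M\sum_{j=1}^M h_j(F_jx)^2\Big)^{1/2},\qquad \|Fx\|=\Big(\frac1M\sum_{j=1}^M|F_jx|^2\Big)^{1/2}. \tag{4}$$

An *instance over a family* $\mathcal H$ is a list $(F_j,h_j)_{j\le M}$ with $F_j\in\mathbb Q^{q\times d}$ and $h_j\in\mathcal H$. We call it *$(\delta,R)$-consistent* if some $x^*\in\mathbb R^d$ satisfies $\rho(x^*)\le\delta$ and $\|Fx^*\|\le R$. The task is to find a point $x$, of any size, with $\rho(x)$ small.

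**Remark 1.** (i) Every instance with functions of the form (3) comes from a problem (2): stack the $F_j$ into one operator and impose no condition in the first space. Weights can be introduced by repeating inclusions.

(ii) If $B$ is the normal cone of a closed convex set and $g=0$, then $h$ is the distance to that set. For such inclusions $\rho^2$ is, up to normalization, the proximity function of [8].

**Remark 2.** The results are as follows. They concern families that can be evaluated in polynomial time and have an unbounded member (Assumption 1).

1. For each such family and each fixed admissible pair $(\delta,R)$, formula (7) gives the best residual that can be guaranteed in polynomial time, up to an arbitrarily small fixed additive error, unless P = NP (Theorem 1).
2. If the family contains an upper and a lower bound constraint, the optimal approximation factor is the least $\alpha$ such that every $h^2$ is at most $\alpha^2$ times its convex envelope (Theorem 2). In particular, unless P = NP, the least squares theory of (1) extends without loss exactly when every $h^2$ is convex.
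3. In the presence of these two constraints, the optimal factor for $k$-contractive forward-backward maps is $(1-k^2)^{-1/2}$. For split minimization of $p$-th powers with $1<p\le2$, there is a transition at $p=3/2$, below which the optimal residual has order $\delta^{1/(4-2p)}$ (Section 4).

Theorem 1 is modelled on Raghavendra's theorem [22], according to which one semidefinite program is optimal for all finite constraint satisfaction problems if the Unique Games Conjecture holds. Our result concerns real variables and dense linear maps, and it needs only P ≠ NP.

Gaussian rounding of semidefinite programs is a standard technique; see [10, 20]. Our reduction uses the subspace construction and decoding argument of Guruswami, Raghavendra, Saket and Wu [17], in the form given by Briët, Regev and Saket [5]. Those papers obtain sharp constants for homogeneous problems defined by norms. Tests based on matching low-order moments appear in [12]. What is new here, to our knowledge, is formula (7), the proof that algorithm and hardness meet at its value for every family as above, and the consequences for (2).

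## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$ for a random vector $X$. The letter $G$ denotes a standard Gaussian vector in $\mathbb R^q$.

A mapping $g$ is $\sigma$-inverse strongly monotone if $\langle gz-gz',z-z'\rangle\ge\sigma|gz-gz'|^2$ for all $z,z'$. For $0<\lambda\le2\sigma$, the forward-backward map $J^B_\lambda(I-\lambda g)$ is nonexpansive [2].

**Lemma 1.** *The function $h$ in (3) is $2$-Lipschitz. If it is unbounded, there is $z_*\in\mathbb Q^q$ such that $h(tz_*)\to\infty$ as $t\to+\infty$.*

**Proof.** The map $r=I-J^B_\lambda(I-\lambda g)$ is monotone and $2$-Lipschitz, and $h=|r|$. If $r$ is unbounded, some signed coordinate vector $z_*$ satisfies $\sup_z\langle r(z),z_*\rangle=\infty$. For every $z$,

$$h(tz_*)\,|tz_*-z|\ge\langle r(tz_*),tz_*-z\rangle\ge\langle r(z),tz_*-z\rangle .$$

Hence $\liminf_{t\to\infty}h(tz_*)\ge\langle r(z),z_*\rangle$. Now take the supremum over $z$. ∎

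A *label cover instance* consists of a regular graph $(\mathcal V,\mathcal E)$ and, for each edge $e$ and each endpoint $v$ of $e$, a map $\pi_{e,v}:\{1,\dots,n\}\to\{1,\dots,n'\}$. A labelling $\ell:\mathcal V\to\{1,\dots,n\}$ *satisfies* $e=uv$ if $\pi_{e,u}(\ell(u))=\pi_{e,v}(\ell(v))$.

**Lemma 2** (Smooth label cover [17], as stated in [5]). *For every $\zeta>0$ there is an integer $t$, and then for every $\gamma>0$ there are integers $n,n'$, such that the following holds. It is NP-hard to distinguish instances in which some labelling satisfies all edges from instances in which every labelling satisfies less than a fraction $\zeta$ of them. This remains true for instances with these properties:*

*(a) for each vertex $v$ and labels $i\ne i'$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$;*

*(b) every fibre of every $\pi_{e,v}$ has at most $t$ elements;*

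*(c) every set containing a fraction $\omega$ of the vertices spans at least a fraction $\omega^2/2$ of the edges.*

We also use four standard facts. The first is [4, Theorem X.1.1], and the second is the ellipsoid method [16]. The last two are cases of the Lindeberg–Feller theorem and the Paley–Zygmund inequality [18].

**Lemma 3.** *(i) Positive semidefinite matrices satisfy $\|A^{1/2}-A'^{1/2}\|_{\rm op}\le\|A-A'\|_{\rm op}^{1/2}$.*

*(ii) Consider rational linear equations and inequalities together with a constraint $Y\succeq0$. Suppose that the solution set lies in the ball of radius $a$ about the origin, and contains a ball of radius $1/a$ of the affine space defined by the equations. Then a rational solution can be found in time polynomial in $\log a$ and the size of the system.*

*(iii) Let $Z_1,Z_2,\dots$ be independent copies of a bounded random vector with mean $m$ and covariance $\Sigma$. Along any sequence of finite real vectors $x$ with $\max_i|x_i|\to0$, $\sum_ix_i\to\theta$ and $|x|\to s$, the sums $\sum_ix_iZ_i$ converge in distribution to $\theta m+s\Sigma^{1/2}G$.*

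*(iv) For independent uniform signs $\epsilon_i$, we have $\Pr\big(\sum_i\epsilon_ix_i\ge|x|/2\big)\ge3/32$.*

## 3 Main Results

We first define the threshold, then give an algorithm that attains it, and then prove that it cannot be improved.

**Assumption 1.** The integer $q$ is fixed, and $\mathcal H$ is a family of functions $\mathbb R^q\to[0,\infty)$ with the following properties.

1. Every $h\in\mathcal H$ is $2$-Lipschitz.
2. The members of $\mathcal H$ are named by finite strings. For rational $z$, the value $h(z)$ can be computed within $2^{-b}$ in time polynomial in $b$ and in the lengths of $z$ and of the name.
3. There are $h_*\in\mathcal H$ and $z_*\in\mathbb Q^q$ with $h_*(tz_*)\to\infty$ as $t\to+\infty$.

By Lemma 1, residual functions satisfy condition 1, and they satisfy condition 3 as soon as one of them is unbounded. The distance to a nonempty closed convex proper subset of $\mathbb R^q$ is an example. Monotonicity is not used again in this section.

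Condition 1 and Minkowski's inequality give

$$\big|\,\|h(X)\|_2-\|h(X')\|_2\big|\le2\|X-X'\|_2 \tag{5}$$

for random vectors $X,X'$, also when $h$ is itself drawn at random from $\mathcal H$. In particular, $|\rho(x)-\rho(x')|\le2\|F(x-x')\|$.

**Definition 1.** A *profile* is a finite list $P=(w_a,h_a,\mu_a)_a$, where the weights $w_a>0$ sum to $1$, $h_a\in\mathcal H$, and $\mu_a$ is a finitely supported probability measure on $\mathbb R^q$. Let $m_a$ and $\Sigma_a$ be the mean and covariance of $\mu_a$. Put

$$
\begin{gathered}
D(P)=\sum_aw_a\int h_a^2\,d\mu_a,\qquad E(P)=\sum_aw_a\int|z|^2\,d\mu_a,\\
V_P(\theta,s)=\sum_aw_a\,\mathbb E\,h_a\big(\theta m_a+s\Sigma_a^{1/2}G\big)^2 .
\end{gathered}\tag{6}
$$

A pair $(\delta,R)$ of positive numbers is *admissible* if some profile has $D(P)<\delta^2$ and $E(P)<R^2$. For such a pair, define $\Gamma(\delta,R)\ge0$ by

$$\Gamma(\delta,R)^2=\sup_{\substack{D(P)\le\delta^2\\ E(P)\le R^2}}\ \ \inf_{\theta\in\mathbb R,\ s\ge0}V_P(\theta,s). \tag{7}$$

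This formula involves only integrals over $\mathbb R^q$. Neither the linear operator nor the dimension $d$ occurs in it.

The mixture $(1-w)P+wP'$ is formed by joining the two lists and rescaling the weights. The quantities $D$, $E$ and $V$ are affine under mixing.

**Lemma 4.** *$\Gamma$ is finite and continuous on the open set of admissible pairs.*

**Proof.** By (5), $V_P(0,0)^{1/2}\le D(P)^{1/2}+2E(P)^{1/2}$. Hence $\Gamma\le\delta+2R$. By mixing, the points $(\delta^2,R^2)$ with $(\delta,R)$ admissible form an open convex set. Since $\inf V_P$ is concave under mixing, $\Gamma^2$ is a finite concave function of $(\delta^2,R^2)$ on this set. It is therefore continuous. ∎

From now until the end of the proof of Theorem 1, we fix an admissible pair and write $\Gamma=\Gamma(\delta,R)$.

To control large values of $\theta$ and $s$, we use a profile $P_*$ with three entries of weight $1/3$. All three have the function $h_*$. Their measures are the point mass at $z_*$, the point mass at $-z_*$, and the uniform measure on $\{z_*,-z_*\}$.

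The function $\psi(t)=\inf_{t'\ge t}h_*(t'z_*)^2$ is nondecreasing and tends to infinity. We have

$$V_{P_*}(\theta,s)\ge\tfrac13\psi(|\theta|)+\tfrac1{32}\psi(s/2). \tag{8}$$

**Lemma 5.** *For every $\eta>0$ there are rational numbers $\delta'>\delta$, $R'>R$ and a positive integer $K$ with the following property. Every profile with $D(P)\le\delta'^2$ and $E(P)\le R'^2$ satisfies $V_P(\theta,s)\le(\Gamma+\eta)^2$ for some $(\theta,s)\in[-K,K]\times[0,K]$.*

**Proof.** By Lemma 4, choose $\delta''>\delta$ and $R''>R$ with $\Gamma(\delta'',R'')<\Gamma+\eta/2$. Take rational numbers $\delta'\in(\delta,\delta'')$ and $R'\in(R,R'')$. Then take $w\in(0,1)$ so small that

$$\delta'^2+wD(P_*)\le\delta''^2,\qquad R'^2+wE(P_*)\le R''^2,\qquad(\Gamma+\eta/2)^2\le(1-w)(\Gamma+\eta)^2 .$$

For $P$ as in the statement, apply (7) to $(1-w)P+wP_*$. We obtain $(\theta,s)$ with

$$(1-w)V_P(\theta,s)+wV_{P_*}(\theta,s)\le(1-w)(\Gamma+\eta)^2 .$$

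Thus $V_P(\theta,s)\le(\Gamma+\eta)^2$ and $V_{P_*}(\theta,s)\le(\Gamma+\eta)^2/w$. By (8), the second inequality bounds $|\theta|$ and $s$ independently of $P$. ∎

**Algorithm 1.** Lifting and Gaussian Rounding.

Given $\varepsilon>0$, put $\eta=\varepsilon/5$ and take $\delta',R',K$ from Lemma 5. Let $C_0$ be a sufficiently large integer, independent of the instance.

**Step 1:** Remove the common kernel of the $F_j$. By rational Gram–Schmidt orthogonalization and scaling, change variables so that

$$|x|\le\|Fx\|\le2|x|\quad\text{for all }x. \tag{9}$$

If all $F_j$ vanish, return $0$.

**Step 2:** Put $b=\lceil R'\sqrt M\rceil$ and $\nu=1/(C_0b)$. Let $\mathcal Z$ be the grid of spacing $\nu/(4b)$ in $[-b,b]^q$. For $z\in\mathcal Z$, compute rational numbers $c_j(z)\in[h_j(z)^2,\,h_j(z)^2+\nu]$.

**Step 3:** Write $\hat z=(1,z)$ and $\hat F_j=\operatorname{diag}(1,F_j)$. Find a rational symmetric matrix $Y$, indexed by $0,\dots,d$, and rational probability vectors $\mu_j$ on $\mathcal Z$ such that

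$$Y\succeq0,\qquad Y_{00}=1,\qquad\operatorname{tr}Y\le1+R'^2, \tag{10}$$

$$\frac1M\sum_j\int c_j\,d\mu_j\le\delta'^2,\qquad\frac1M\sum_j\int|z|^2\,d\mu_j\le R'^2, \tag{11}$$

$$\text{for every } j,\text{ all entries of }\ \hat F_jY\hat F_j^{T}-\int\hat z\hat z^T\,d\mu_j\ \text{ lie in }[-\nu,\nu]. \tag{12}$$

**Step 4:** Find rational vectors $\bar x,u_1,\dots,u_L$, with $L\ge1$, such that

$$Y=\begin{pmatrix}1&\bar x^T\\ \bar x&\bar x\bar x^T+S\end{pmatrix},\qquad S=\sum_{i=1}^Lu_iu_i^T .$$

Put $T=C_0L$.

**Step 5:** For every $(\theta,s)$ in a fixed finite rational $\eta/(4R')$-net of $[-K,K]\times[0,K]$, do the following. With independent standard Gaussian variables $\xi_l$, define

$$\Phi_i(x)=\Big\|\rho\Big(x+s\sum_{l>i}\xi_lu_l\Big)\Big\|_2,\qquad 0\le i\le L.$$

Start from $x_0=\theta\bar x$. For $i=1,\dots,L$, set $x_i=x_{i-1}+st_iu_i$, where $t_i\in[-T,T]\cap T^{-1}\mathbb Z$ minimizes $\Phi_i(x_i)$ to within $1/T$.

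**Step 6:** Among the points $x_L$ obtained, return one that minimizes $\rho$ to within $\eta$.

Step 3 is itself a split feasibility problem. It asks for $Y$ in the convex set (10) whose linear image $(\hat F_jY\hat F_j^T)_j$ lies in a polytope.

**Lemma 6.** *On $(\delta,R)$-consistent instances, Algorithm 1 runs in deterministic polynomial time and returns $x$ with $\rho(x)\le\Gamma+\varepsilon$.*

**Proof.** *Solvability of Step 3.* Let $x^*$ witness consistency. Then $|x^*|\le R$ by (9), and $|F_jx^*|\le b$. Take $Y=\hat x^*\hat x^{*T}$, and let $\mu_j$ be the point mass at a grid point nearest to $F_jx^*$.

With this choice, (12) holds with $\nu/2$ in place of $\nu$. By (5), the two sums in (11) are at most $(\delta+2\sqrt q\,\nu)^2+\nu$ and $(R+\sqrt q\,\nu)^2$. For large $C_0$, the inequalities (11) and the trace bound therefore hold with a constant margin.

The system has polynomial size. Its coefficients are polynomially bounded, because $\|F_j\|_{\rm op}\le2\sqrt M$ and $h_j(z)\le\delta\sqrt M+2|z-F_jx^*|$. Mix the above solution with the identity matrix and the uniform measures, giving the latter a small inverse polynomial weight. This shows that the solution set contains a relative ball of inverse polynomial radius. The set is also polynomially bounded, so Lemma 3(ii) applies.

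*Step 4.* The Schur complement $S$ is positive semidefinite. Gaussian elimination writes it as a sum of matrices $a\,vv^T$ with rational $a\ge0$ and rational $v$. Write $a$ as an integer divided by a square, and expand that integer in binary. Each power of two is a square or a sum of two equal squares, so we obtain the vectors $u_i$ with $L$ polynomial. By (10),

$$|\bar x|^2+\sum_i|u_i|^2\le R'^2. \tag{13}$$

*The Gaussian point.* Let $P=(1/M,h_j,\mu_j)_j$, and put $X_{\theta,s}=\theta\bar x+s\sum_i\xi_iu_i$. Then $F_jX_{\theta,s}$ has the same law as

$$\theta F_j\bar x+s(F_jSF_j^T)^{1/2}G .$$

By (12), the entries of $F_j\bar x-m_j$ have absolute value at most $\nu$. Those of $F_jSF_j^T-\Sigma_j$ have absolute value at most $\nu+\nu(2b+\nu)\le4b\nu$. For $|\theta|,s\le K$, Lemma 3(i) gives

$$\mathbb E\Big|\theta(F_j\bar x-m_j)+s\big((F_jSF_j^T)^{1/2}-\Sigma_j^{1/2}\big)G\Big|^2\le K^2(q\nu^2+4q^2b\nu)\le\frac{5K^2q^2}{C_0}.$$

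For large $C_0$, it follows from (5) that $\|\rho(X_{\theta,s})\|_2\le V_P(\theta,s)^{1/2}+\eta$. By (11) and Lemma 5, the right side is at most $\Gamma+2\eta$ at some point of $[-K,K]\times[0,K]$.

By (5), (9) and (13), the function $(\theta,s)\mapsto\|\rho(X_{\theta,s})\|_2$ is $4R'$-Lipschitz. Hence some point of the net satisfies

$$\Phi_0(x_0)=\|\rho(X_{\theta,s})\|_2\le\Gamma+3\eta .$$

*Step 5.* We have $\Phi_{i-1}(x)^2=\mathbb E\,\Phi_i(x+s\xi_iu_i)^2$ and $\Pr(|\xi_i|\le T)\ge1-T^{-2}$. So some real $t\in[-T,T]$ satisfies

$$\Phi_i(x+stu_i)^2\le\frac{\Phi_{i-1}(x)^2}{1-T^{-2}}.$$

The function $t\mapsto\Phi_i(x+stu_i)$ is $4KR'$-Lipschitz. Consequently,

$$\Phi_i(x_i)\le(1-T^{-2})^{-1/2}\,\Phi_{i-1}(x_{i-1})+\frac{4KR'+1}{T}.$$

Since $T=C_0L$ and $\Phi_L=\rho$, we get $\rho(x_L)\le\Gamma+4\eta$ for large $C_0$. Step 6 loses at most another $\eta$.

It remains to evaluate $\Phi_i$. Its square is an average of the $q$-dimensional integrals $\mathbb E\,h_j(F_jx+A_{ij}G)^2$, where $A_{ij}$ is the square root of a rational covariance matrix and has polynomially bounded norm. Approximate $A_{ij}$ by a rational matrix, and each coordinate of $G$ by a uniform variable on rational approximations of its quantiles. Since $q$ is fixed, polynomially many points give any prescribed inverse polynomial error in $\|\cdot\|_2$. By (5) and Assumption 1, this computes $\Phi_i$ to the required accuracy in polynomial time. ∎

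For the converse, we turn a profile into an instance. For $x\in\mathbb R^n$, put

$$U_P(x)=\sum_aw_a\,\mathbb E\,h_a\Big(\sum_{i=1}^nx_iZ_{a,i}\Big)^2,$$

where $Z_{a,1},\dots,Z_{a,n}$ are independent with law $\mu_a$. At a coordinate vector, $U_P$ equals $D(P)$. The next lemma shows that, for a suitable profile, only a vector with a large coordinate can do noticeably better than $\Gamma^2$.

**Lemma 7.** *Let $0<\eta<\Gamma^2$. There are numbers $K,\beta>0$ and a profile $P$ with rational weights, atoms and masses, such that $D(P)\le\delta^2$, $E(P)\le R^2$ and, for all $n$ and all $x\in\mathbb R^n$,*

$$U_P(x)<\Gamma^2-\eta\quad\Longrightarrow\quad|x|\le K\ \text{ and }\ \max_i|x_i|>\beta. \tag{14}$$

**Proof.** By Lemma 4, some profile $P_1$ satisfies

$$D(P_1)<\delta^2,\qquad E(P_1)<R^2,\qquad\inf V_{P_1}>\Gamma^2-\eta/2 .$$

For a small rational $w>0$, the mixture $(1-w)P_1+wP_*$ has the same three properties. By Lemma 3(iv),

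$$U_{P_*}(x)\ge\tfrac13\psi\Big(\Big|\sum_ix_i\Big|\Big)+\tfrac1{32}\psi(|x|/2).$$

We can therefore choose $K$ such that $wU_{P_*}(x)\ge\Gamma^2$ whenever $|\sum_ix_i|>K$ or $|x|>K$.

Now perturb the weights, atoms and masses of $P_1$ to rational values, obtaining $P_1'$. Put $P=(1-w)P_1'+wP_*$. The quantities (6) depend continuously on these data, uniformly for bounded $(\theta,s)$. For a small perturbation we therefore keep $D(P)<\delta^2$, $E(P)<R^2$ and

$$V_P>\Gamma^2-\eta/2\quad\text{on }[-K,K]\times[0,K]. \tag{15}$$

If $U_P(x)<\Gamma^2-\eta$, then $(\sum_ix_i,|x|)$ lies in this rectangle, by the choice of $K$.

Suppose that no $\beta$ satisfies (14). Then there is a sequence of such vectors with $\max_i|x_i|\to0$. Along a subsequence, $(\sum_ix_i,|x|)$ converges to a point $(\theta,s)$ of the rectangle. Each $h_a^2$ is continuous and nonnegative, so Lemma 3(iii) and the portmanteau theorem give $\liminf U_P(x)\ge V_P(\theta,s)$. This contradicts (15). ∎

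**Theorem 1.** *Let Assumption 1 hold. Fix an admissible pair $(\delta,R)$ and $\varepsilon>0$, and let $\Gamma=\Gamma(\delta,R)$ be given by (7).*

*(i) On every $(\delta,R)$-consistent instance over $\mathcal H$, Algorithm 1 finds in deterministic polynomial time a point with $\rho(x)\le\Gamma+\varepsilon$.*

*(ii) If $\varepsilon<\Gamma$, it is NP-hard to distinguish $(\delta,R)$-consistent instances from instances with $\rho(x)>\Gamma-\varepsilon$ for every $x$. This holds already over a finite subfamily of $\mathcal H$.*

*In particular, unless P = NP, no polynomial-time algorithm returns a point with $\rho(x)\le\Gamma-\varepsilon$ on all $(\delta,R)$-consistent instances.*

**Proof.** Part (i) is Lemma 6. For (ii), define $\eta$ by $\Gamma^2-2\eta=(\Gamma-\varepsilon)^2$, and take $P,K,\beta$ from Lemma 7. Choose the parameters of Lemma 2 in the following order:

$$\omega=\frac{\eta}{\Gamma^2},\qquad\zeta=\frac{\omega^2}{4}\Big(\frac{\beta^2}{4K^2}\Big)^2,\qquad t=t(\zeta),\qquad\gamma=\frac{\omega^2}{4}\Big(\frac{\beta^2}{16t^2K^2}\Big)^2 .$$

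*Construction.* Given a label cover instance, let $W$ be the space of all $x=(x_v)_{v\in\mathcal V}$, with $x_v\in\mathbb R^n$, such that

$$\sum_{i\in\pi_{e,u}^{-1}(l)}x_{u,i}=\sum_{i\in\pi_{e,v}^{-1}(l)}x_{v,i}\qquad\text{for all }e=uv\text{ and all }l. \tag{16}$$

Parametrize $W$ by a rational matrix.

For each vertex $v$, each entry $a$ of $P$ and each $(z_1,\dots,z_n)\in(\operatorname{supp}\mu_a)^n$, include the linear map $x\mapsto\sum_ix_{v,i}z_i$ together with the function $h_a$. Repeat this pair a number of times proportional to $w_a\prod_i\mu_a(z_i)$. These numbers are rational constants and $n$ is a constant, so the construction takes polynomial time. It gives

$$\rho(x)^2=\frac1{|\mathcal V|}\sum_vU_P(x_v).$$

*Satisfiable instances.* Suppose that $\ell$ satisfies every edge. Let $x_v$ be the coordinate vector with index $\ell(v)$. Then (16) holds, $\rho(x)^2=D(P)$ and $\|Fx\|^2=E(P)$. The instance is thus $(\delta,R)$-consistent.

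*Decoding.* Suppose that some $x\in W$ has $\rho(x)^2\le\Gamma^2-2\eta$. We construct a labelling that satisfies at least a fraction $\zeta$ of the edges.

Let $\mathcal V'=\{v:U_P(x_v)<\Gamma^2-\eta\}$. Since $U_P\ge0$, this set contains at least a fraction $\eta/(\Gamma^2-\eta)\ge\omega$ of the vertices. For $v\in\mathcal V'$, put

$$I_v=\{i:|x_{v,i}|\ge\beta/2\},\qquad I_v'=\{i:|x_{v,i}|\ge\beta/(4t)\}.$$

By (14), $1\le|I_v|\le4K^2/\beta^2$ and $|I'_v|\le16t^2K^2/\beta^2$.

Call an edge $e$ *good* if both endpoints lie in $\mathcal V'$ and $\pi_{e,v}$ is injective on $I'_v$ at each endpoint $v$. By property (a) and a union bound over pairs of labels, injectivity fails on at most a fraction $\gamma(16t^2K^2/\beta^2)^2=\omega^2/4$ of all edges. By (c), at least a fraction $\omega^2/4$ of the edges are good.

Let $e=uv$ be good. By (14), there is $i$ with $|x_{u,i}|>\beta$. Put $l=\pi_{e,u}(i)$. The other elements of this fibre lie outside $I'_u$, so by (b) the left side of (16) has absolute value greater than $3\beta/4$.

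On the right side of (16), the indices outside $I'_v$ contribute at most $\beta/4$, and at most one index belongs to $I'_v$. Hence such an index $i'$ exists and satisfies $|x_{v,i'}|\ge\beta/2$. We have found $i\in I_u$ and $i'\in I_v$ with $\pi_{e,u}(i)=\pi_{e,v}(i')$.

Label each $v\in\mathcal V'$ independently and uniformly from $I_v$, and label the other vertices arbitrarily. A good edge is satisfied with probability at least $(\beta^2/(4K^2))^2$. The expected fraction of satisfied edges is therefore at least $\zeta$. By Lemma 2, this proves (ii).

The last assertion of the theorem is trivial for $\varepsilon>\Gamma$. Otherwise, run the supposed algorithm for its allotted time and evaluate $\rho$ at its output to within $\varepsilon/5$. This decides the problem in (ii), with $\varepsilon/2$ in place of $\varepsilon$. ∎

Applications of (1) usually contain bound constraints. We say that $\mathcal H$ *contains the bounds* if it contains

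$$h_{\le}(z)=(z_1-1)_+\qquad\text{and}\qquad h_{\ge}(z)=(1-z_1)_+ .$$

In that case condition 3 of Assumption 1 holds. Every pair of positive numbers is also admissible, because $h_\le(0)=0$. The bounds allow us to force $(\theta,s)$ close to $(1,0)$ without increasing $D$.

**Lemma 8.** *Let $\mathcal H$ satisfy Assumption 1 and contain the bounds. Let $\delta,R>0$ and $w_0=\min\{R^2,1\}/4$. Let $h\in\mathcal H$, and let $Z$ be a random vector with finitely many values. If $0<w\le1/2$, $w\,\mathbb Eh(Z)^2\le\delta^2$ and $w\,\mathbb E|Z|^2\le R^2/2$, then*

$$\Gamma(\delta,R)^2\ge\frac{w\,h(\mathbb EZ)^2}{1+16\,w\,\mathbb E|Z|^2/w_0}. \tag{17}$$

**Proof.** Let $0<\tau\le1/8$. Let $\chi$ equal $1/\tau$ with probability $\tau^2$, and $0$ otherwise. Define a profile $P_0$ with two entries of weight $1/2$:

- $h_\le$, with the law of $(1-\chi,0,\dots,0)$;
- $h_\ge$, with the law of $(1+\chi,0,\dots,0)$.

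Then $D(P_0)=0$ and $E(P_0)=2$.

Put $\Delta=((\theta-1)^2+s^2)^{1/2}$ and $X=\theta-1+s\sqrt{1-\tau^2}\,G_1$. We have

$$V_{P_0}(\theta,s)=\tfrac12\mathbb E(X-\theta\tau)_+^2+\tfrac12\mathbb E(-X-\theta\tau)_+^2 .$$

Minkowski's inequality and $|\theta|\le1+\Delta$ give

$$V_{P_0}(\theta,s)^{1/2}\ge\frac{\|X\|_2}{\sqrt2}-|\theta|\tau\ge\Big(\sqrt{\tfrac{1-\tau^2}2}-\tau\Big)\Delta-\tau\ge\frac\Delta2-\tau .$$

Let $P_1$ consist of $h$ with the law of $Z$, and put $a=\|Z\|_2$. By (5), $V_{P_1}(\theta,s)^{1/2}\ge h(\mathbb EZ)-2a\Delta$.

Form $P$ from $wP_1+w_0P_0$ by giving the remaining weight to $h_\le$ with the point mass at $0$. Then $D(P)\le\delta^2$ and $E(P)\le R^2$. For every $(\theta,s)$, the Cauchy–Schwarz inequality yields

$$h(\mathbb EZ)-4a\tau\le V_{P_1}^{1/2}+4aV_{P_0}^{1/2}\le V_P^{1/2}\Big(\frac1w+\frac{16a^2}{w_0}\Big)^{1/2}.$$

Apply (7) and let $\tau\to0$. ∎

Let $\alpha(\mathcal H)$ be the least constant $\alpha$ such that

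$$h(\mathbb EZ)^2\le\alpha^2\,\mathbb Eh(Z)^2 \tag{18}$$

for all $h\in\mathcal H$ and all random vectors $Z$ with finitely many values. Put $\alpha(\mathcal H)=\infty$ if there is no such constant. Inequality (18) says that $h^2$ is at most $\alpha^2$ times its convex envelope.

**Theorem 2.** *Let $\mathcal H$ satisfy Assumption 1 and contain the bounds. For every $R>0$,*

$$\sup_{\delta>0}\frac{\Gamma(\delta,R)}{\delta}=\lim_{\delta\to0}\frac{\Gamma(\delta,R)}{\delta}=\alpha(\mathcal H).$$

*It is NP-hard to approximate $\inf_x\rho(x)$ within any factor $C$ with $1\le C<\alpha(\mathcal H)$.*

**Proof.** Write $\alpha=\alpha(\mathcal H)$. If $\alpha$ is finite, (18) gives $V_P(1,0)\le\alpha^2D(P)$, and so $\Gamma\le\alpha\delta$.

Conversely, let $0<C<\alpha$. There are $h$, $Z$ and a number $c>\mathbb Eh(Z)^2$ with $h(\mathbb EZ)^2>C^2c$. For small $\delta$, Lemma 8 applies with $w=\delta^2/c$. It gives

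$$\liminf_{\delta\to0}\frac{\Gamma(\delta,R)^2}{\delta^2}\ge\frac{h(\mathbb EZ)^2}{c}>C^2 .$$

This proves both equalities. For the last assertion, fix $\delta$ with $\Gamma>C\delta$ and apply Theorem 1(ii) with $\varepsilon=(\Gamma-C\delta)/2$. ∎

Combining Theorems 1 and 2, we obtain the following classification.

**Corollary 1.** *Assume P ≠ NP. Let $\mathcal H$ be as in Theorem 2, and let $C\ge1$. The following are equivalent.*

*(a) For all fixed $\delta,R,\varepsilon>0$, some polynomial-time algorithm finds a point with $\rho(x)\le C\delta+\varepsilon$ on every $(\delta,R)$-consistent instance.*

*(b) $\alpha(\mathcal H)\le C$.*

*In particular, (a) holds with $C=1$ if and only if $h^2$ is convex for every $h\in\mathcal H$.*

**Remark 3.** The constants in Algorithm 1 depend on $\mathcal H$, $\delta$, $R$ and $\varepsilon$, and the degree of its running time grows with $q$. We make no claim about its practical speed. The theorems do not cover blocks of growing dimension, or families all of whose members are bounded.

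## 4 Examples

**Example 1 (Contractions).** Fix a rational $k\in(0,1)$. Let $\mathcal H$ satisfy Assumption 1 and consist of the bounds together with residual functions whose forward-backward maps are $k$-contractions. Contractions arise, for instance, when $B$ is strongly monotone. Suppose that one of the maps is

$$S_0z=(1-k|z_1|,0,\dots,0),$$

which corresponds to $B=0$, $g=I-S_0$ and $\lambda=1$. Then the optimal approximation factor is

$$\alpha(\mathcal H)=(1-k^2)^{-1/2}.$$

For the upper bound, let $S$ be a $k$-contraction. Put $r=I-S$, $m=\mathbb EZ$, $a=\|r(Z)\|_2$ and $v=\|Z-m\|_2$. The identity $r(m)+(Z-m)=r(Z)+(SZ-Sm)$ gives

$$|r(m)|^2\le(a+kv)^2-v^2\le\frac{a^2}{1-k^2}.$$

For equality, take $S_0$ and let $Z$ lie on the first axis. Give it the values $k/(1+k)$ and $-k/(1-k)$, with probabilities $(1+k)/2$ and $(1-k)/2$. Then $\mathbb EZ=0$, $h(0)=1$ and $\mathbb Eh(Z)^2=1-k^2$.

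**Example 2 (Split minimization).** Let $q=1$ and fix a rational $p\in(1,2]$. Let $\mathcal H$ consist of the bounds and the residual functions of $B=\partial(|\cdot-c|^p/p)$, for rational $|c|\le1$, with $g=0$ and $\lambda=1$. For fixed $R$, as $\delta\to0$,

$$\Gamma(\delta,R)\sim\delta\quad\text{if }p\ge\tfrac32,\qquad\qquad\Gamma(\delta,R)\asymp\delta^{1/(4-2p)}\quad\text{if }p<\tfrac32 .$$

Here $h(z)=\varphi(|z-c|)$, where $\varphi^2$ is the inverse of the function $u\mapsto u^{1/2}+u^{1/(2p-2)}$. For $p\ge3/2$, this function is increasing and concave. Hence $h^2$ is convex, and Theorem 2 applies with $\alpha=1$.

Let $p<3/2$ and $\kappa=1/(4-2p)$. The definition of $\varphi$ gives

$$\tfrac12\min\{t,t^{p-1}\}\le\varphi(t)\le\min\{t,t^{p-1}\}.$$

Let $H(t)=t^2$ on $[0,1]$ and $H(t)=2t-1$ for $t\ge1$. This function is convex and increasing, and

$$\varphi(t)^2\le H(t)\le8\varphi(t)^{2\kappa}t^{2-2\kappa}.$$

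By the inequalities of Jensen and Hölder, every profile in (7) satisfies

$$V_P(1,0)\le\delta^2+8\delta^{2\kappa}(R+1)^{2-2\kappa}.$$

For the lower bound, take $c=0$ and $A=(R/\delta)^{2\kappa}$. Let $Z=A$ with probability $1/A$, and $Z=0$ otherwise. Then $h(\mathbb EZ)\ge1/2$, $\mathbb Eh(Z)^2\le A^{2p-3}$ and $\mathbb EZ^2=A$. For small $\delta$, Lemma 8 applies with $w=R^2/(2A)$. It bounds $\Gamma^2$ from below by a positive multiple of $\delta^{2\kappa}$.

**Example 3 (Rectified linear equations).** Let $q=1$, $B=0$, $\lambda=1$ and $g(z)=z_+-y$, for rational $y\ge0$. Then $h(z)=|z_+-y|$, and minimizing $\rho$ is least squares regression with one rectified linear unit. For this family alone, and all $\delta,R>0$,

$$\Big(1-\frac1\pi\Big)\delta R\le\Gamma(\delta,R)^2\le\delta R+\delta^2. \tag{19}$$

Error guarantees of the order of the square root of the optimal loss $\delta^2$ are known for this problem [13, 15], as is the hardness of constant-factor approximation [11, 14]. By (19), the order $\delta R$ for $\delta\le R$ is optimal among polynomial-time methods that return a weight vector, unless P = NP.

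For the upper bound, use $|g(z)-g(m)-(z-m)/2|\le|z-m|/2$. Draw an entry $a$ of a profile according to its weights, draw $Z$ from $\mu_a$, and put $v=\|Z-m_a\|_2\le R$. Then

$$V_P(1,0)+v^2/4=\|g_a(m_a)+(Z-m_a)/2\|_2^2\le(\delta+v/2)^2 .$$

For the lower bound, choose $\tau\in(0,1)$ and $y_0>0$ with $\tau y_0^2=\delta^2$ and $(1-\tau)y_0^2/\tau=R^2$. Then $y_0^2\ge\delta R$. For rational $y\in(0,y_0]$, let $Z=y$ with probability $1-\tau$, and $Z=-y(1-\tau)/\tau$ otherwise. This one-entry profile is allowed in (7) and has mean zero. Hence

$$\inf V_P=\inf_{a\ge0}\mathbb E(aG_+-y)^2=(1-1/\pi)y^2 .$$

Letting $y\to y_0$ proves (19).

**Example 4 (Real phase retrieval).** Theorem 1 also applies to nonconvex constraints. For the family $h(z)=\big||z|-y\big|$, with $q=1$ and rational $y\ge0$,

$$\sqrt{1-2/\pi}\;R\le\Gamma(\delta,R)\le\sqrt{1-2/\pi}\;R+\delta .$$

For the lower bound, take $Z$ uniform on $\{y,-y\}$ and let $y\uparrow R$. This profile has $\inf V_P=\inf_s\mathbb E(sy|G|-y)^2=(1-2/\pi)y^2$.

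For the upper bound, put $s=\sqrt{2/\pi}$ and average $V_P(\theta,s)$ over a centred Gaussian $\theta$ of variance $s^2$. The argument of $h_a$ then has the law of $s\tau_aG$, where $\tau_a^2=\int z^2d\mu_a$. The bound follows from

$$\big\|s|G|-1\big\|_2^2=1-2/\pi,\qquad\sum_aw_a\tau_a^2\le R^2,\qquad\sum_aw_a(\tau_a-y_a)^2\le\delta^2 .$$

Formula (7) thus reproduces the constant $2/\pi$ of Nesterov's rounding [20], whose optimality was proved in [5]. The example also shows that the Gaussian term cannot be removed from (7), since the profile used for the lower bound has $V_P(\theta,0)=y^2$ for every $\theta$.
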